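\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xr}{X_{\mathsf{r}}}
\newcommand{\Yr}{Y_{\mathsf{r}}}
\newcommand{\Gr}{G_{\mathsf{r}}}
\newcommand{\Phir}{\Phi_{\mathsf{r}}}
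\newcommand{\Xs}{X_{\mathsf{small}}}
\newcommand{\Ys}{Y_{\mathsf{small}}}
\newcommand{\Gs}{G_{\mathsf{small}}}
\newcommand{\Pperp}{P_{\mathrm{range}(Y)}^{\perp}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\range}{range}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathsf{op}}}
\newcommand{\frob}[1]{\lVert #1\rVert_{\mathsf{F}}}

\title{Deep Linear Networks for Inverse Problems:\\
A Short Convergence Proof for Gradient Descent with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained to invert an underdetermined linear measurement process should reconstruct the signals of interest and ignore measurement directions that no such signal can produce. Laus, Parkinson, Charisopoulos, Krahmer and Willett proved that wide deep linear networks acquire both properties under gradient descent with weight decay, when the signals lie in an unknown subspace. We give a short, self-contained proof of their theorem, including its extensions to small step sizes and ill-conditioned data. One exact identity describes the evolution of every partial product of the weights, and one scalar potential controls the entire run. The two phases of convergence then follow from a single inequality. The argument also lowers the width requirement, which becomes quadratic in both the depth and the condition number, up to logarithms.
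\end{abstract}

\section{Introduction}

Learned reconstruction methods solve an inverse problem by fitting a map from measurements to signals. When the signals have low-dimensional structure, the training data determine this map on only a small part of the measurement space. Its behavior elsewhere is decided by the training algorithm, and that behavior governs the response to noise.

Laus et al.~\cite{laus} studied this effect in the following model. The training signals are the columns of a nonzero matrix $X\in\R^{d\times n}$. They lie in an unknown subspace $\range(R)$ of dimension $s$, and their measurements are $Y=AX$, where $A\in\R^{m\times d}$ and $m\le d$. A linear network of depth $L\ge2$ is trained on the loss
\begin{equation}\label{eq:loss}
\cL(W_1,\dots,W_L)=\frac12\frob{W_L\cdots W_1Y-X}^2+\frac\lambda2\sum_{\ell=1}^L\frob{W_\ell}^2 .
\end{equation}
Their main theorem says that the reconstruction error first falls geometrically and then stays small, for long enough that weight decay suppresses the action of the network on $\range(Y)^\perp$. The trained network is therefore close to the minimum-norm interpolant $XY^\dagger$.

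The proof in~\cite{laus} runs a separate induction for each of the two phases. Each induction couples three families of estimates, on the residual, on the spectra of partial products, and on the displacement of individual layers. Each also expands matrix products over all subsets of layers twice, once to bound higher-order terms in the step size and once to pass from layers to products.

In this paper we prove the same theorem with a single argument for the whole run. Our contributions are the following.
\begin{enumerate}
\item We track partial products directly, through an exact identity (Lemma~\ref{lem:identity}). It replaces both subset expansions and leaves no higher-order remainder.
\item We replace the two coupled inductions by a bound on one scalar, the sum of a path length and a multiple of the residual (Proposition~\ref{prop:potential}). The phases appear only afterwards, as two consequences of inequality~\eqref{eq:descent}.
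\item We prove all estimates at initialization without covering arguments (Lemma~\ref{lem:init}). The only result we import is the classical singular value bound for a single Gaussian matrix.
\item We obtain the theorem under weaker hypotheses on the width, the weight decay and the small singular values of $X$ (Remark~\ref{rem:compare}).
\end{enumerate}

\subsection{Related work}

\paragraph{Weight decay and low-dimensional structure}
The theorem proved here is due to Laus et al.~\cite{laus}, and theirs is the only earlier proof we know. We keep several of their ideas: comparing the weights with a damped copy of the initialization, relying on the first layer's gradient alone late in training, and treating the small singular values of $X$ as a perturbation. The short off-subspace argument in Section~\ref{sec:off} is also theirs. The relevance of the time scale $1/\lambda$ was observed earlier by Lewkowycz and Gur-Ari~\cite{lewkowycz}.

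\paragraph{Convergence of gradient descent for deep linear networks}
Without regularization, convergence has been studied for nearly balanced~\cite{arora}, Gaussian~\cite{duhu} and orthogonal~\cite{hxp} initializations. The induction in~\cite{laus} follows Du and Hu~\cite{duhu}, who identified the partial products that must be controlled. Lemma~\ref{lem:init} reproves versions of their estimates at initialization and uses their representation by products of $\chi^2$ variables. Bounding an operator norm by high moments in a random direction is a standard device; see, for example, Barvinok~\cite{barvinok}. Our descent step uses gradient bounds in place of the spectrum of a Gram matrix, as Zou, Long and Gu~\cite{zou} do for linear residual networks.

\paragraph{Path length arguments}
The idea of adding the distance traveled to the residual norm comes from Oymak and Soltanolkotabi~\cite{oymak}. Their theorem for nonlinear least squares concerns unregularized iterates that stay near the initialization. It does not apply here, because weight decay almost erases the initial first layer. We adapt their potential by leaving the weight decay steps out of the path length.

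\subsection{Notation and basic constructions}

The spectral norm, Frobenius norm and trace inner product are $\opnorm{\cdot}$, $\frob{\cdot}$ and $\langle\cdot,\cdot\rangle$. For a nonzero matrix $M$, let $\sigma_{\min}(M)$ be its least nonzero singular value, and put $\kappa(M)=\opnorm{M}/\sigma_{\min}(M)$ and $\sr(M)=\frob{M}^2/\opnorm{M}^2$. For a sequence of matrices or scalars, $M_{j:i}=M_j\cdots M_i$, and an empty product is the identity. The orthogonal projection onto $\range(Y)^\perp$ is $\Pperp$. Times are nonnegative integers.

We use the following bound of Davidson and Szarek~\cite{ds}, in the form of~\cite[Corollary~5.35]{vershynin}. If $Z\in\R^{N\times k}$ has independent $\cN(0,1)$ entries, $N\ge k$ and $u\ge0$, then with probability at least $1-2e^{-u^2/2}$,
\begin{equation}\label{eq:gauss}
\text{all $k$ singular values of $Z$ lie within $\sqrt k+u$ of $\sqrt N$.}
\end{equation}

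\section{Main result}

The hidden layers have width $d_w\ge3$. Thus $W_1$ is $d_w\times m$, $W_L$ is $d\times d_w$, and the other weights are $d_w\times d_w$. The fan-in of layer $\ell$ is $d_\ell$, so $d_1=m$ and $d_\ell=d_w$ for $\ell\ge2$. The two assumptions are those of~\cite{laus}.

\begin{assumption}[Restricted isometry]\label{as:rip}
Every $x\in\range(R)$ satisfies $0.9\norm{x}^2\le\norm{Ax}^2\le1.1\norm{x}^2$.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
All initial weights are independent, and the entries of $W_\ell(0)$ have distribution $\cN(0,1/d_\ell)$.
\end{assumption}

As in~\cite[Section~4.2]{laus}, gradient descent with step size $\eta$ acts on the unit-variance variables $\sqrt{d_\ell}\,W_\ell$. In terms of the $W_\ell$, the iteration is
\begin{equation}\label{eq:gd}\tag{\texttt{GD}}
W_\ell(t+1)=W_\ell(t)-\frac{\eta}{d_\ell}\,\nabla_{W_\ell}\cL\bigl(W_1(t),\dots,W_L(t)\bigr).
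\end{equation}
The introductory display in~\cite[Section~2]{laus} omits the factors $1/d_\ell$, but \eqref{eq:gd} is the iteration analyzed in that paper. Appendix~\ref{app:step} shows that the theorem must be read with these factors.

Throughout, $C_1=1000$, $C_2=500$, $C_3=3/2$, and $C_0$ is a sufficiently large universal constant.

\begin{theorem}[{cf.~\cite[Theorem~2.4]{laus}}]\label{thm:main}
Under Assumptions~\ref{as:rip} and~\ref{as:init}, fix $0<\gamma\le\min\{1,10^{-2}\sqrt{d/m}\}$ and let
\begin{gather*}
\eta=\frac{m}{L\sigma_{\max}^2(X)},\qquad
\lambda=\gamma\sigma_{\min}^2(X)\sqrt{\frac md},\qquad
d_w\ge C_0L^2\kappa^2(X)\sr(X)\,d\log^2d_w,\\
\tau=\inf\Bigl\{t:\frob{W_{L:1}(t)Y-X}\le\frac{C_1\gamma\frob X}{L}\Bigr\},\qquad
T=\Bigl\lceil\frac{2L\kappa^2(X)\log d_w}{\gamma}\sqrt{\frac dm}\,\Bigr\rceil .
\end{gather*}
With probability at least $1-e^{-d}$, the iterates of~\eqref{eq:gd} satisfy $\tau\le T$ and
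\begin{align}
\frob{W_{L:1}(t+1)Y-X}&\le
\begin{cases}
\bigl(1-\frac1{32\kappa^2(X)}\bigr)\frob{W_{L:1}(t)Y-X},&t<\tau,\\[2pt]
C_2\gamma\frob X,&\tau\le t\le T,
\end{cases}\label{eq:main-rec}\\
\opnorm{W_{L:1}(T)\Pperp}&\le d_w^{-C_3}.\label{eq:main-off}
\end{align}
\end{theorem}

Very small singular values of $X$ need not enter the condition number. Fix $1\le r\le s$, let $\Xr$ consist of the leading $r$ terms of a singular value decomposition of $X$, and put
\[
\Xs=X-\Xr,\qquad \Yr=A\Xr,\qquad \Ys=A\Xs .
\]

\begin{corollary}[{cf.~\cite[Corollary~2.7]{laus}}]\label{cor:ill}
Suppose that
\begin{equation}\label{eq:tail}
\frob{\Xs}^2\le\frac{\gamma\,\sigma_{\min}^2(\Xr)}{400L^{3/2}\kappa(\Xr)\log d_w}\cdot\frac md .
\end{equation}
Then Theorem~\ref{thm:main} holds with $(\Xr,\Yr)$ in place of $(X,Y)$ in the parameters, the times and~\eqref{eq:main-rec}. The network is still trained on $(X,Y)$, and~\eqref{eq:main-off} is unchanged.
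\end{corollary}

\section{Generalization of main result and proof}

The next theorem also allows smaller step sizes. Its largest step size gives Corollary~\ref{cor:ill}, and the further choice $r=s$ gives Theorem~\ref{thm:main}.

\begin{theorem}[{cf.~\cite[Theorem~4.1]{laus}}]\label{thm:general}
Under Assumptions~\ref{as:rip} and~\ref{as:init}, fix $0<\gamma\le\min\{1,10^{-2}\sqrt{d/m}\}$, suppose that~\eqref{eq:tail} holds, and let
\begin{gather*}
0<\eta\le\frac{m}{L\sigma_{\max}^2(X)},\qquad
\lambda=\gamma\sigma_{\min}^2(\Xr)\sqrt{\frac md},\qquad
d_w\ge C_0L^2\kappa^2(\Xr)\sr(\Xr)\,d\log^2d_w,\\
\phi_t=\frob{W_{L:1}(t)\Yr-\Xr},\qquad
\tau=\inf\Bigl\{t:\phi_t\le\frac{C_1\gamma\frob{\Xr}}{L}\Bigr\},\qquad
T=\Bigl\lceil\frac{2m\log d_w}{\eta\lambda}\Bigr\rceil .
\end{gather*}
With probability at least $1-e^{-d}$, we have $\tau\le T$, the bound~\eqref{eq:main-off} holds, and
\begin{equation}\label{eq:general-rec}
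\phi_{t+1}\le
\begin{cases}
\bigl(1-\frac{\eta L\sigma_{\min}^2(\Xr)}{32m}\bigr)\phi_t,&t<\tau,\\[2pt]
C_2\gamma\frob{\Xr},&\tau\le t\le T.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:general} contains the corresponding statement of~\cite{laus}, whose contraction factor has $64$ in place of $32$. The width there is stated as $\widetilde\Omega(d\cdot\sr\cdot\mathrm{poly}(L,\kappa))$. The proof there requires it to exceed constant multiples of both $L\kappa^6\sr\cdot d$ and $L^3\kappa^4\sr\cdot d\log^2d_w$, with $\kappa$ and $\sr$ evaluated at $\Xr$, and the second requirement alone implies ours. The range $\gamma\le\min\{1,10^{-7}L^{-1}\sqrt{d/m}\}$ of~\cite{laus} lies inside ours. Finally, \cite{laus} assumes
\[
\opnorm{\Xs}\le\frac{c\,\gamma\,\sigma_{\min}(\Xr)}{L^2\kappa^3(\Xr)\log d_w}\sqrt{\frac{m}{d(s-r)}}
\]
for a universal constant $c$. Since $\frob{\Xs}^2\le(s-r)\opnorm{\Xs}^2$ and $\gamma\le1$, this implies~\eqref{eq:tail} once $\log d_w\ge400c^2$, which a large $C_0$ ensures.
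\end{remark}

The proof shows that the partial products are well behaved as long as the gradient path is short (Step~1), and that the path remains short (Step~2). Steps~3 and~4 deduce the conclusions. For Theorem~\ref{thm:main} alone, every term labeled ``$\mathsf{small}$'' vanishes and Lemma~\ref{lem:tail} can be skipped.

\subsection{Preliminary derivations}

\paragraph{Normalization}
Replacing $(X,Y,\lambda,\eta)$ by $(aX,aY,a^2\lambda,\eta/a^2)$ with $a>0$ changes neither the iterates nor the statement. We may thus assume $\sigma_{\min}(\Xr)=1$. Write
\[
\kappa=\opnorm X,\qquad \xi=\frob{\Xr},\qquad h=\frac\eta m,\qquad \mu=h\lambda,\qquad \beta=\sqrt{\frac m{d_w}},\qquad \eps=10^{-3}.
\]
Then $\xi\ge\kappa\ge1$, and the hypotheses give
\begin{equation}\label{eq:params}
hL\kappa^2\le1,\qquad \mu\le\frac1{200},\qquad \mu(T+1)\le3\log d_w,\qquad d_w\ge C_0L^2\xi^2d\log^2d_w .
\end{equation}
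Put $V_1=\beta W_1$ and $V_\ell=W_\ell$ for $\ell\ge2$, so that all entries of all $V_\ell(0)$ have variance $1/d_w$. Define
\[
F=W_{L:1}=\beta^{-1}V_{L:1},\qquad G=(FY-X)Y^\T .
\]
With $\rho_1=1-\mu$ and $\rho_\ell=1-\mu m/d_w$ for $\ell\ge2$, the iteration~\eqref{eq:gd} becomes
\begin{equation}\label{eq:update}
V_\ell(t+1)=\rho_\ell V_\ell(t)-h\beta\,V_{L:\ell+1}(t)^\T G(t)V_{\ell-1:1}(t)^\T .
\end{equation}
Only the first layer decays appreciably by time $T$. Indeed, Bernoulli's inequality and~\eqref{eq:params} yield
\begin{equation}\label{eq:rho}
\rho:=\rho_{L:1}\ge1-2\mu\ge0.99,\qquad
\rho_{L:2}^{T+1}\ge1-\frac{3Lm\log d_w}{d_w}\ge1-\eps .
\end{equation}

\paragraph{Evolution of partial products}
Evaluating one factor at the new time makes the update of a product exact.

\begin{lemma}\label{lem:identity}
For $1\le i\le j\le L$,
\begin{equation}\label{eq:identity}
\begin{split}
&V_{j:i}(t+1)-\rho_{j:i}V_{j:i}(t)\\
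&\qquad=-h\beta\sum_{\ell=i}^j\rho_{\ell-1:i}\,V_{j:\ell+1}(t+1)\,V_{L:\ell+1}(t)^\T\bigl[G(t)V_{\ell-1:1}(t)^\T\bigr]V_{\ell-1:i}(t).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Apply the telescoping identity $P_{j:i}-Q_{j:i}=\sum_{\ell=i}^jP_{j:\ell+1}(P_\ell-Q_\ell)Q_{\ell-1:i}$ to $P_\ell=V_\ell(t+1)$ and $Q_\ell=\rho_\ell V_\ell(t)$, and substitute~\eqref{eq:update}.
\end{proof}

For the full product, \eqref{eq:identity} reads
\begin{equation}\label{eq:F}
F(t+1)=\rho F(t)-h\,\cK_t(G(t)),\qquad
\cK_t(H):=\sum_{\ell=1}^LM_\ell(t)\,H\,V_{\ell-1:1}(t)^\T V_{\ell-1:1}(t),
\end{equation}
where $M_\ell(t)=\rho_{\ell-1:1}V_{L:\ell+1}(t+1)V_{L:\ell+1}(t)^\T\in\R^{d\times d}$. We measure matrices $H\in\R^{d\times m}$ in a time-dependent norm, and define the path length $S$ and its budget $\bar S$ by
\[
|H|_t=\Bigl(\sum_{\ell=1}^L\frob{HV_{\ell-1:1}(t)^\T}^2\Bigr)^{1/2},\qquad
S(t)=h\sum_{k<t}|G(k)|_k,\qquad
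\bar S=100\,\xi\sqrt{\frac dm}\,\log d_w .
\]
The function $S$ is nondecreasing, and the width condition in~\eqref{eq:params} gives
\begin{equation}\label{eq:budget}
L\beta\bar S\le100/\sqrt{C_0}\le\eps/216 .
\end{equation}

\paragraph{Splitting the gradient}
Since $G=(FA-I)XX^\T A^\T$ and $\Xr\Xs^\T=0$, we have $G=\Gr+\Gs$, where
\[
\Phir=F\Yr-\Xr,\qquad \Gr=\Phir\Yr^\T,\qquad \Gs=(F\Ys-\Xs)\Ys^\T .
\]
The columns of $\Phir^\T=\Xr^\T(FA-I)^\T$ lie in the row space of $\Xr$, on which $\norm{v}\le\norm{\Xr v}\le\kappa\norm{v}$. As $\Gr^\T=A\Xr\Phir^\T$, Assumption~\ref{as:rip} gives
\begin{equation}\label{eq:rip}
\sqrt{0.9}\,\phi_t\le\frob{\Gr(t)}\le\sqrt{1.1}\,\kappa\phi_t,\qquad \opnorm{\Yr}\le\sqrt{1.1}\,\kappa .
\end{equation}

\subsection{Properties at initialization}

Call a nonempty product $V_{j:i}$ \emph{inner} if $1<i\le j<L$, and \emph{outer} if exactly one of $i=1$ and $j=L$ holds. An outer product has $m$ singular values if $i=1$, and $d$ singular values if $j=L$.

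\begin{lemma}\label{lem:init}
With probability at least $1-e^{-d}$, the following hold at time $0$:
\begin{enumerate}
\item[(a)] all singular values of all outer products lie in $[1-\eps,1+\eps]$;
\item[(b)] every inner product has spectral norm at most $5\sqrt L$;
\item[(c)] $\opnorm{F(0)}\le5\sqrt{d/m}$ and $\phi_0\le7\xi\sqrt{d/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the time index.

\emph{Outer products.} Let $u=\eps\sqrt{d_w}/(4L)$, so that $u\ge\sqrt d\ge\sqrt m$ by~\eqref{eq:params}. For $\ell<L$, condition on $V_1,\dots,V_{\ell-1}$. The range of $V_{\ell-1:1}$ has dimension $m$ almost surely. In an orthonormal basis of this range, the restriction of $\sqrt{d_w}\,V_\ell$ is a standard Gaussian $d_w\times m$ matrix. By~\eqref{eq:gauss}, except with probability $2e^{-u^2/2}$, the map $V_\ell$ multiplies all lengths on this range by factors within $2u/\sqrt{d_w}=\eps/(2L)$ of $1$. A product of at most $L$ such factors lies in $[1-\eps,1+\eps]$. The same argument applies to $V_L^\T,V_{L-1}^\T,\dots,V_2^\T$, with $d$ in place of $m$.

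\emph{Inner products.} Let $P$ be an inner product, let $g\sim\cN(0,I_{d_w}/d_w)$ be independent of $P$, and put $p=\lceil d_w/L\rceil$. By rotational invariance, $\norm{Pg}^2$ is distributed as a product of at most $L$ independent copies of $\chi^2_{d_w}/d_w$. Hence
\[
\E\norm{Pg}^{2p}\le\prod_{k=0}^{p-1}\Bigl(1+\frac{2k}{d_w}\Bigr)^L\le e^{Lp(p-1)/d_w}\le e^p .
\]
If $v$ is a leading unit right singular vector of $P$, then $\norm{Pg}\ge\opnorm P\,|\langle v,g\rangle|$. Moreover,
\[
\E\bigl[\langle v,g\rangle^{2p}\mid P\bigr]=\frac{(2p-1)!!}{d_w^p}\ge\frac{p!}{d_w^p}\ge\Bigl(\frac p{ed_w}\Bigr)^p\ge(eL)^{-p}.
\]
Thus $\E\opnorm P^{2p}\le(e^2L)^p$. By Markov's inequality, $\opnorm P>5\sqrt L$ has probability at most $(e^2/25)^p\le e^{-d_w/L}$.

\emph{The full product.} Apply~\eqref{eq:gauss}, with deviation $2\sqrt d$, to the restriction of $V_L$ to $\range(V_{L-1:1})$. Except with probability $2e^{-2d}$, its norm is at most $4\sqrt{d/d_w}$. Together with (a), this gives $\opnorm F\le5\sqrt{d/m}$. The bound on $\phi_0$ follows from $\phi_0\le(\sqrt{1.1}\opnorm F+1)\xi$.

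The total failure probability is at most $4Le^{-u^2/2}+L^2e^{-d_w/L}+2e^{-2d}$. Since $L\le d_w$ and $d_w/L^2\ge C_0d\log d_w$, the first two terms sum to at most $\frac12e^{-2d}$ for large $C_0$. The total is then below $e^{-d}$.
\end{proof}

We work on this event from now on. The rest of the proof is deterministic.

\subsection{Step 1: A short path controls all partial products}

Put $b_{j:i}=1$ for outer products and $b_{j:i}=\sqrt L$ for inner products.

\begin{lemma}\label{lem:drift}
If $S(t)\le\bar S$, then every inner or outer product satisfies
\[
\opnorm{V_{j:i}(t)-\rho_{j:i}^tV_{j:i}(0)}\le\eps\,b_{j:i}.
\]
\end{lemma}
\begin{proof}
We use induction on $t$ and, for fixed $t$, on the length of the product. The case $t=0$ is trivial. Wherever the claim is known, Lemma~\ref{lem:init} gives $\opnorm{V_{j:i}}\le6b_{j:i}$.

Consider a summand of~\eqref{eq:identity} at a time $k<t$. The three matrices outside the bracket are
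\[
V_{j:\ell+1}(k+1),\qquad V_{L:\ell+1}(k)^\T,\qquad V_{\ell-1:i}(k).
\]
None is the full product. The first is shorter than $V_{j:i}$ and the other two are evaluated before time $t$, so each is either an identity or covered by the induction hypothesis. The second is never inner, the first is not inner if $j=L$, and the third is not inner if $i=1$. The product of their norms is therefore at most $216\sqrt L\,b_{j:i}$.

By Cauchy--Schwarz, the norms of the brackets sum to at most $\sqrt L\,|G(k)|_k$. Since $0<\rho_{j:i}\le1$, summing over time gives
\[
\opnorm{V_{j:i}(t)-\rho_{j:i}^tV_{j:i}(0)}
\le\sum_{k<t}\opnorm{V_{j:i}(k+1)-\rho_{j:i}V_{j:i}(k)}
\le216L\beta S(t)\,b_{j:i}.
\]
By~\eqref{eq:budget}, this is at most $\eps\,b_{j:i}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $t\le T$ and $H\in\R^{d\times m}$.
\begin{enumerate}
\item[(a)] If $S(t)\le\bar S$, then $\frob H\le|H|_t\le1.1\sqrt L\frob H$. If also $\mu t\le\frac14$, then $|H|_t\ge0.7\sqrt L\frob H$.
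\item[(b)] If $S(t+1)\le\bar S$, then $\langle H,\cK_t(H)\rangle\ge0.98|H|_t^2$ and $\frob{\cK_t(H)}\le1.1\sqrt L\,|H|_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The term $\ell=1$ of $|H|_t^2$ equals $\frob H^2$. By Lemmas~\ref{lem:init} and~\ref{lem:drift} and by~\eqref{eq:rho}, the $m$ singular values of each $V_{\ell-1:1}(t)$ are at most $1+2\eps$ and at least $(1-\mu t)(1-\eps)^2-\eps$. The latter exceeds $0.7$ when $\mu t\le\frac14$.

(b) For $\ell<L$, Lemma~\ref{lem:init}(a) puts $V_{L:\ell+1}(0)$ within $\eps$ of a matrix with orthonormal rows, in spectral norm. By Lemma~\ref{lem:drift} and~\eqref{eq:rho}, both $V_{L:\ell+1}(t)$ and $V_{L:\ell+1}(t+1)$ are within $4\eps$ of that matrix. For $\ell=L$ both are the identity. Hence, for every $\ell$,
\[
\opnorm{M_\ell(t)-I}\le(1-\rho)+8\eps+16\eps^2\le0.02 .
\]
With $H_\ell=HV_{\ell-1:1}(t)^\T$, we obtain
\begin{gather*}
\langle H,\cK_t(H)\rangle=\sum_\ell\langle H_\ell,M_\ell(t)H_\ell\rangle\ge0.98|H|_t^2,\\
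\frob{\cK_t(H)}\le1.02(1+2\eps)\sum_\ell\frob{H_\ell}\le1.1\sqrt L\,|H|_t.\qedhere
\end{gather*}
\end{proof}

The next lemma is the only place where~\eqref{eq:tail} is used.

\begin{lemma}\label{lem:tail}
If $t\le T$ and $S(t)\le\bar S$, then $\frob{\Gs(t)}\le\lambda\xi/(2L\kappa)$.
\end{lemma}
\begin{proof}
Applying~\eqref{eq:F} and Lemma~\ref{lem:kernel}(b) at the times before $t$ gives
\[
\opnorm{F(t)}+1\le\opnorm{F(0)}+1+1.1\sqrt L\,S(t)\le1.2\sqrt L\,\bar S.
\]
By Assumption~\ref{as:rip}, the bound~\eqref{eq:tail} and $\lambda=\gamma\sqrt{m/d}$,
\[
\frob{\Gs(t)}\le1.1\bigl(\opnorm{F(t)}+1\bigr)\frob{\Xs}^2
\le2\sqrt L\,\bar S\cdot\frac{\gamma m}{400L^{3/2}\kappa\,d\log d_w}=\frac{\lambda\xi}{2L\kappa}.\qedhere
\]
\end{proof}

\subsection{Step 2: The path stays short}

Write $q_t=|\Gr(t)|_t$. If $\phi_t=0$, then $q_t=0$, and we interpret $q_t^2/\phi_t$ as $0$.

\begin{proposition}\label{prop:potential}
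For every $t\le T$, we have $S(t+1)\le\bar S$ and
\begin{equation}\label{eq:descent}
\phi_{t+1}\le\phi_t-\frac{hq_t^2}{4\phi_t}+3\mu\xi .
\end{equation}
\end{proposition}
\begin{proof}
We prove by induction that
\begin{equation}\label{eq:potential}
S(t)+5\phi_t\le5\phi_0+16\mu\xi t\qquad(0\le t\le T+1),
\end{equation}
and obtain both claims in the inductive step. Throughout this range, the right side is at most $35\xi\sqrt{d/m}+48\xi\log d_w\le\bar S$. The case $t=0$ is trivial. Assume~\eqref{eq:potential} at some $t\le T$, so that $S(t)\le\bar S$.

\emph{The next step is within budget.} Lemmas~\ref{lem:kernel}(a) and~\ref{lem:tail} give $|\Gs(t)|_t\le\lambda\xi$, so
\begin{equation}\label{eq:increment}
S(t+1)\le S(t)+hq_t+\mu\xi .
\end{equation}
By Lemma~\ref{lem:kernel}(a), \eqref{eq:rip} and~\eqref{eq:params}, we have $hq_t\le1.2h\sqrt L\,\kappa\phi_t\le5\phi_t$. Hence $S(t+1)\le5\phi_0+16\mu\xi(t+1)\le\bar S$, and Lemma~\ref{lem:kernel}(b) applies at time $t$.

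\emph{The step reduces the residual.} Multiplying~\eqref{eq:F} by $\Yr$ and subtracting $\Xr$ gives
\[
\Phir(t+1)=\underbrace{\rho\,\Phir(t)-h\cK_t(\Gr(t))\Yr}_{=:D}\;-\;(1-\rho)\Xr\;-\;h\cK_t(\Gs(t))\Yr .
\]
The second term has Frobenius norm at most $2\mu\xi$. By Lemmas~\ref{lem:kernel} and~\ref{lem:tail}, the third has norm at most $1.1^{5/2}hL\kappa\frob{\Gs(t)}\le\mu\xi$. For the first, note that $\langle\Phir,\cK_t(\Gr)\Yr\rangle=\langle\Gr,\cK_t(\Gr)\rangle$. Lemma~\ref{lem:kernel}(b) then gives
\[
\frob D^2\le\phi_t^2-2(0.99)(0.98)\,hq_t^2+1.1^3\,(hL\kappa^2)\,hq_t^2\le\phi_t^2-\tfrac12hq_t^2 .
\]
Thus $\frob D\le\phi_t-hq_t^2/(4\phi_t)$, by the inequality $\sqrt{1-x}\le1-x/2$. This proves~\eqref{eq:descent}.

\emph{Closing the induction.} Lemma~\ref{lem:kernel}(a) and~\eqref{eq:rip} give $q_t\ge\frac45\phi_t$. So~\eqref{eq:descent} implies
\[
5\phi_{t+1}\le5\phi_t-hq_t+15\mu\xi .
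\]
Adding~\eqref{eq:increment} cancels $hq_t$ and proves~\eqref{eq:potential} at time $t+1$.
\end{proof}

\subsection{Step 3: The two phases of the reconstruction error}

Both cases of~\eqref{eq:general-rec} follow by inserting a lower bound on $q_t$ into~\eqref{eq:descent}. Recall that $\lambda=\gamma\sqrt{m/d}\le\gamma$.

\paragraph{Rapid early convergence}
Let $t_*=\lfloor1/(4\mu)\rfloor+1$, so that $t_*\le T$, and take $t<\min\{\tau,t_*\}$. Lemma~\ref{lem:kernel}(a) and~\eqref{eq:rip} give $q_t^2\ge L\phi_t^2/4$. Since $\phi_t>C_1\lambda\xi/L$, we also have $3\mu\xi\le hL\phi_t/32$. Therefore
\begin{equation}\label{eq:contract}
\phi_{t+1}\le\Bigl(1-\frac{hL}{16}+\frac{hL}{32}\Bigr)\phi_t=\Bigl(1-\frac{hL}{32}\Bigr)\phi_t .
\end{equation}
If $\tau>t_*$, then iterating~\eqref{eq:contract} and using $e^{-x}\le1/x$ would give
\[
\phi_{t_*}\le e^{-L/(128\lambda)}\phi_0\le\frac{128\lambda}{L}\cdot7\xi\sqrt{\frac dm}=\frac{896\gamma\xi}{L},
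\]
which contradicts the definition of $\tau$. Hence $\tau\le t_*\le T$, and~\eqref{eq:contract} holds for every $t<\tau$. This is the first case of~\eqref{eq:general-rec}.

\paragraph{The error stays small}
For every $t\le T$, Lemma~\ref{lem:kernel}(a) and~\eqref{eq:rip} give $q_t^2\ge\frac45\phi_t^2$. Therefore
\[
\phi_{t+1}\le\Bigl(1-\frac h5\Bigr)\phi_t+\frac h5\cdot15\lambda\xi\le\max\{\phi_t,15\lambda\xi\}.
\]
For $\tau\le t\le T$ it follows that $\phi_{t+1}\le\max\{C_1/L,15\}\,\gamma\xi\le C_2\gamma\xi$. This is the second case.

\subsection{Step 4: Convergence off the subspace}\label{sec:off}

Since $G\Pperp=0$, the update~\eqref{eq:update} gives $V_1(T)\Pperp=(1-\mu)^TV_1(0)\Pperp$. We have $S(T)\le\bar S$ and $\mu T\ge2\log d_w$, so Lemmas~\ref{lem:init} and~\ref{lem:drift} yield
\[
\opnorm{F(T)\Pperp}\le\beta^{-1}\opnorm{V_{L:2}(T)}\,e^{-\mu T}\opnorm{V_1(0)}\le\frac{1.01}{\sqrt m}\,d_w^{-3/2}.
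\]
This proves~\eqref{eq:main-off} for $m\ge2$. If $m=1$, then $\Pperp=0$ because $Y\ne0$. The proof of Theorem~\ref{thm:general} is complete.\qed

\section{Conclusions and future directions}

\paragraph{The source of the two phases}
Both phases obey the same inequality~\eqref{eq:descent}. Up to times of order $m/(\eta\lambda)$, all $L$ layers contribute to the lower bound on $q_t^2$. Later the first layer has shrunk, and only its own gradient is guaranteed to contribute. This accounts for the factor $L$ between the threshold defining $\tau$ and the subsequent error bound.

\paragraph{Narrower networks and longer horizons}
We have not optimized the constants, and we do not know whether the quadratic dependence of the width on $L$ and $\kappa$ is necessary. The argument also relies on~\eqref{eq:rho}, which says that layers $2,\dots,L$ barely decay by time $T$. At times of order $d_w/(\eta\lambda)$ this is no longer true, and a different analysis would be needed.

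\appendix

\section{The normalization of the step size}\label{app:step}

This appendix is not used in the proof. It shows that~\eqref{eq:main-rec} fails for wide networks, whatever the constants $C_1$ and $C_2$, if the factors $1/d_\ell$ are removed from~\eqref{eq:gd}.

Take $L=2$, fix the data, and fix $\gamma$ small enough that $a=1-\eta\lambda>0$. One step without those factors gives
\[
F(1)=a^2F-a\eta\bigl(W_2W_2^\T G+GW_1^\T W_1\bigr)+\eta^2GF^\T G,
\]
where the right side is evaluated at time $0$. Let $d_w\to\infty$. By the law of large numbers, $W_2W_2^\T\to I_d$ and $W_1^\T W_1/d_w\to I_m/m$ in probability. By the central limit theorem, $F(0)$ converges in distribution to a matrix $Z$ with independent $\cN(0,1/m)$ entries. Consequently,
\[
\frac{F(1)Y-X}{d_w}\longrightarrow-\frac{a\eta}{m}(ZY-X)Y^\T Y
\]
in distribution, and the limit is almost surely nonzero. Thus $\frob{F(1)Y-X}\to\infty$ in probability, while $\frob{F(0)Y-X}$ is bounded in probability. With probability tending to one, both bounds in~\eqref{eq:main-rec} fail at $t=0$.

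\end{document}
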